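# Optimal Relative Loss Bounds in Generalized Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster gave a short proof of Vovk's log-determinant bound for on-line linear regression with square loss. He asked for an analogous bound when the experts are neurons and the matching loss is used, and proposed a candidate prediction rule. We prove such a bound for a new rule. It needs no smoothness of the transfer function and depends on that function through a single number $c_\varphi$. For square loss it strengthens Vovk's bound. For every transfer function, the minimax relative loss in dimension $n$, divided by $\ln T$, tends to $nc_\varphi/2$. For $n\ge2$, under a mild condition at the extreme outcomes, we also determine the minimax relative loss up to absolute constants when $c_\varphi=\infty$. Finally, we show that Forster's candidate fails: for the usual sigmoid transfer functions its worst-case relative loss is $\Omega(\sqrt T)$.

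## 1 Introduction

We study the game between *Learner* and *Nature* considered by Forster in [4]:

FOR $t=1,2,\ldots,T$
  Nature reveals an instance $x_t\in\mathbb R^n$
  Learner announces a prediction $\hat y_t$
  Nature reveals an outcome $y_t\in[Y^-,Y^+]$
END FOR

A *transfer function* is a continuous, strictly increasing function $\varphi:\mathbb R\to\mathbb R$ whose range contains $[Y^-,Y^+]$. Predictions lie in the range of $\varphi$, and *expert* $w\in\mathbb R^n$ predicts $\varphi(w\cdot x_t)$. With $\psi:=\varphi^{-1}$, the *matching loss* is

$$L_\varphi(y,\hat y):=\int_{\psi(y)}^{\psi(\hat y)}(\varphi(\tau)-y)\,d\tau\ .$$

Let $L_{\varphi,T}(\text{Learner})$ and $L_{\varphi,T}(w)$ be the total losses after $T$ trials. For a fixed $a>0$, the *relative loss* is

$$R_T:=L_{\varphi,T}(\text{Learner})-\inf_{w\in\mathbb R^n}\Big(\frac a2\|w\|^2+L_{\varphi,T}(w)\Big)\ .$$

For a fixed $X>0$, the *minimax relative loss* $V_T$ is the infimum over Learner's strategies of the supremum of $R_T$ over sequences with $\|x_t\|\le X$. We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the determinant of $A$, and $e_1,\ldots,e_n$ for the standard basis. We put $Y:=(Y^+-Y^-)/2>0$.

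For $\varphi=\mathrm{id}$ and outcomes in $[-Y,Y]$, Vovk [15] obtained

$$R_T\le\frac{Y^2}2\ln\Big|I+\frac1a\sum_{t=1}^Tx_tx_t^\top\Big|\ .\tag{1}$$

Forster reproved this as Theorem 3 of [4]. He showed that Vovk's prediction is essentially the one that is minimax if the current trial is the last. He calculated this *last-trial rule* for general differentiable $\varphi$ and asked whether it satisfies an analogue of (1).

Several related bounds are known. Kivinen and Warmuth [11] analysed gradient-based algorithms for matching losses. Azoury and Warmuth [1] and Takimoto and Warmuth [14] obtained logarithmic bounds for density estimation. For logistic regression with outcomes $0$ and $1$, Kakade and Ng [10] proved a logarithmic bound for a Gaussian mixture of the experts. See [5] for extensions, [13] for lower bounds and [3, 9] for efficient algorithms. For general proper losses without instances, Frongillo, Luo, Mehta and Schneider [6] recently characterized the minimax regret, in the binary case up to a factor of order $\ln T$.

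Our main result, Theorem 1, gives

$$R_T\le\frac{c_\varphi}2\ln\Big|I+\frac{Y^2}{a\,c_\varphi}\sum_{t=1}^Tx_tx_t^\top\Big|\tag{2}$$

whenever $c_\varphi<\infty$. The general definition of $c_\varphi$ is in Sect. 2. For differentiable $\varphi$ it is

$$c_\varphi=\sup_{z:\,Y^-<\varphi(z)<Y^+}\frac{(Y^+-\varphi(z))(\varphi(z)-Y^-)}{\varphi'(z)}\ .\tag{3}$$

For example, $c_\varphi=Y^2$ for the identity and for $\tanh$ on $[-Y,Y]$, so (1) holds unchanged for $\tanh$. For $\varphi=\exp$ we get $c_\varphi=(\sqrt{Y^+}-\sqrt{Y^-})^2$.

The number (3) is the inverse mixability constant, known from prediction with finitely many experts [7]. Combining mixability with the Gaussian calculation of [10, 15] gives (2) with an upper bound on the slope of $\varphi$ in place of $Y^2/c_\varphi$. Such an upper bound is never smaller than $Y^2/c_\varphi$, and it need not exist, even on $[\psi(Y^-),\psi(Y^+)]$. We remove it by replacing the loss in each trial with a logistic loss that is fitted at Learner's own prediction.

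In Sect. 3 we show that the factor $c_\varphi/2$ is optimal for every $\varphi$ and every $n$ (Theorem 2). Theorem 1 also applies when $c_\varphi=\infty$, and Theorem 3 shows that it then still gives the right order, including logarithms. For example, for $\varphi(z)=z^3$, outcomes in $[-1,1]$ and $n\ge2$, the order of $V_T$ is $T^{1/3}(n\ln T)^{2/3}$.

In Sect. 4 we answer Forster's question about the last-trial rule. It has a logarithmic bound if $\inf\varphi'>0$ (Theorem 4). For the logistic function, $\tanh$, $\arctan$ and $\exp$ it can suffer relative loss $\Omega(\sqrt T)$, already for $n=2$ (Theorem 5).

## 2 Generalized Linear Regression with Matching Loss

In this section we construct the new rule and prove the upper bound.

Apply the map $y\mapsto(y-Y^-)/(2Y)$ to outcomes, predictions and values of $\varphi$, and replace $a$ by $a/(2Y)$. This divides $R_T$ and (3) by $2Y$. So from now on we assume $[Y^-,Y^+]=[0,1]$. Let

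$$\ell(y,z):=\int_0^z(\varphi(\tau)-y)\,d\tau\ .$$

This function is affine in $y$, convex in $z$ and minimal at $z=\psi(y)$. We have $L_\varphi(y,\varphi(z))=\ell(y,z)-\ell(y,\psi(y))$, so differences of losses can be computed with $\ell$.

Let $\lambda(p):=\ln\frac p{1-p}$. To a pair $0<p<q<1$ we attach the numbers

$$d:=\lambda(q)-\lambda(p)\ ,\qquad J:=(q-p)\,d\ ,\qquad\kappa:=\frac{\psi(q)-\psi(p)}d\ .\tag{4}$$

For $\varepsilon\ge0$, let $c(\varepsilon)$ be the supremum of $\kappa$ over all pairs with $J\ge\varepsilon$. This function is positive and nonincreasing. It is finite for $\varepsilon>0$, because $q-p\le d/4$ implies $d\ge2\sqrt\varepsilon$. We define $c_\varphi:=c(0)$. For differentiable $\varphi$ this agrees with (3), by the mean value theorem applied to $\lambda\circ\varphi$.

We first compare $L_\varphi$ with the entropic loss $D(q,p):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$.

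**Lemma 1.** *Let $\varepsilon\ge0$ and $c(\varepsilon)<\infty$. For all $p\in(0,1)$ and $q\in[0,1]$,*

$$L_\varphi(q,p)\le c(\varepsilon)\big(D(q,p)+\varepsilon\big)\ .$$

*Proof.* By symmetry let $q\ge p$. We have

$$L_\varphi(q,p)=\int_p^q(\psi(s)-\psi(p))\,ds\ ,\qquad D(q,p)=\int_p^q(\lambda(s)-\lambda(p))\,ds\ .$$

Let $s_0\in[p,1)$ solve $(s_0-p)(\lambda(s_0)-\lambda(p))=\varepsilon$. For $s>s_0$ the first integrand is at most $c(\varepsilon)$ times the second. The values $s\le s_0$ contribute at most $(s_0-p)(\psi(s_0)-\psi(p))\le c(\varepsilon)\varepsilon$ to the first integral. □

For the rest of this section fix $\varepsilon\ge0$ with $c:=c(\varepsilon)<\infty$. Let $\bar\varphi(z)$ be the point of $[0,1]$ nearest to $\varphi(z)$, and define

$$\begin{aligned}
\Lambda_p(r)&:=c\ln\big(1-p+pe^{r/c}\big)\ ,\\
g(y,z,u)&:=y(u-z)-\Lambda_{\bar\varphi(z)}(u-z)\ ,\\
E(u)&:=L_\varphi(\bar\varphi(u),\varphi(u))\ \ge0\ .
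\end{aligned}$$

For $p,y\in[0,1]$ we have

$$0\le\Lambda_p''\le\frac1{4c}\ ,\qquad|g(y,z,u)|\le|u-z|\ .\tag{5}$$

The next lemma bounds the advantage of an expert by $g$, which is smooth in $u$ for every $\varphi$.

**Lemma 2.** *For all $y\in[0,1]$ and $z,u\in\mathbb R$,*

$$L_\varphi(y,\bar\varphi(z))-L_\varphi(y,\varphi(u))+E(u)\le g(y,z,u)+c\varepsilon\ .$$

*Proof.* Put $p:=\bar\varphi(z)$ and $r:=u-z$. For every $q\in[0,1]$ we have $L_\varphi(q,\varphi(u))\ge E(u)$. Indeed, $E(u)=0$ if $\varphi(u)\in[0,1]$. If $\varphi(u)>1$, then $\int_{\psi(q)}^u(\varphi-q)\ge\int_{\psi(1)}^u(\varphi-1)=E(u)$, and the case $\varphi(u)<0$ is symmetric. Since $\ell$ is affine in its first argument, the left side of the assertion equals

$$L_\varphi(q,p)-L_\varphi(q,\varphi(u))+E(u)+(y-q)(u-\psi(p))\ ,$$

and this is at most

$$L_\varphi(q,p)+(y-q)(u-\psi(p))\ .\tag{6}$$

If $p=0$, take $q=0$. Then $z\le\psi(0)$, and (6) is at most $yr=g(y,z,u)$. If $p=1$, take $q=1$. Then $z\ge\psi(1)$, and (6) is at most $(y-1)r=g(y,z,u)$.

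Otherwise $z=\psi(p)$, and we take $q=pe^{r/c}/(1-p+pe^{r/c})$. Then $cD(q,p)=qr-\Lambda_p(r)$. By Lemma 1, (6) is at most

$$qr-\Lambda_p(r)+c\varepsilon+(y-q)r=g(y,z,u)+c\varepsilon\ .\qquad\square$$

Learner will choose $z$ so that the two extreme outcomes are balanced. This root-finding argument comes from defensive forecasting [16]. Mixtures of logistic likelihood ratios were used to test forecasts in [12], and surrogate losses that depend on Learner's own prediction appear, in quadratic form, in [9].

**Lemma 3.** *Let $x\in\mathbb R^n$, and let $\mu$ be a nonzero measure on $\mathbb R^n$ with $\int e^{b\|w\|}d\mu(w)<\infty$ for all $b$. Put*

$$G(y,z):=\int e^{g(y,z,w\cdot x)/c}\,d\mu(w)\ .$$

*Then there is a $z$ with $G(0,z)=G(1,z)$. Every such $z$ satisfies $G(y,z)\le\mu(\mathbb R^n)$ for all $y\in[0,1]$.*

*Proof.* By (5) and dominated convergence, $G(1,z)-G(0,z)$ is continuous in $z$. For $z\le\psi(0)$ it equals $\int(e^{(w\cdot x-z)/c}-1)\,d\mu$, which tends to $+\infty$ as $z\to-\infty$. For $z\ge\psi(1)$ it equals $\int(1-e^{(z-w\cdot x)/c})\,d\mu$, which tends to $-\infty$ as $z\to\infty$. Hence it has a zero.

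With $p=\bar\varphi(z)$ we have the identity

$$(1-p)e^{g(0,z,u)/c}+pe^{g(1,z,u)/c}=1\ .$$

So at a zero, $G(0,z)=G(1,z)=\mu(\mathbb R^n)$. The assertion follows because $G$ is convex in $y$. □

The *balancing rule* with parameter $\varepsilon$ starts from the centred Gaussian distribution $\mu_0$ with covariance $\frac caI$. In trial $t$ it takes $z_t$ from Lemma 3, applied to $\mu_{t-1}$ and $x_t$, and predicts $\hat y_t:=\bar\varphi(z_t)$. Then it sets

$$d\mu_t(w):=e^{g(y_t,z_t,w\cdot x_t)/c}\,d\mu_{t-1}(w)\ .$$

By (5), Lemma 3 applies in every trial.

**Theorem 1.** *Let $\varepsilon\ge0$ and $c=c(\varepsilon)<\infty$. For all $T$, all instances and all outcomes in $[0,1]$, the balancing rule satisfies*

$$\begin{aligned}L_{\varphi,T}(\text{Learner})\le{}&\inf_{w\in\mathbb R^n}\Big(\frac a2\|w\|^2+L_{\varphi,T}(w)-\sum_{t=1}^TE(w\cdot x_t)\Big)\\&+c\varepsilon T+\frac c2\ln\Big|I+\frac1{4ac}\sum_{t=1}^Tx_tx_t^\top\Big|\ .\end{aligned}$$

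*Proof.* Let

$$H(w):=\frac a2\|w\|^2-\sum_{t=1}^Tg(y_t,z_t,w\cdot x_t)\ ,\qquad A:=aI+\frac1{4c}\sum_{t=1}^Tx_tx_t^\top\ .$$

By (5), the Hessian of $H$ lies between $aI$ and $A$. So $H$ has a minimizer $w^*$, and

$$H(w)\le H(w^*)+\tfrac12(w-w^*)^\top A(w-w^*)\ .$$

By Lemma 3 the total mass of $\mu_t$ never increases. Thus

$$1\ge\mu_T(\mathbb R^n)=\Big(\frac a{2\pi c}\Big)^{n/2}\int e^{-H(w)/c}\,dw\ge e^{-H(w^*)/c}\,\Big|\frac1aA\Big|^{-1/2}\ .$$

Hence $-H(w)\le\frac c2\ln|\frac1aA|$ for every $w$. Summing Lemma 2 over the trials gives

$$L_{\varphi,T}(\text{Learner})-\frac a2\|w\|^2-L_{\varphi,T}(w)+\sum_{t=1}^TE(w\cdot x_t)\le-H(w)+c\varepsilon T\ .\qquad\square$$

Taking $\varepsilon=0$, dropping $E$ and undoing the normalization gives (2). In this case Learner needs neither $T$ nor $X$.

For square loss and outcomes in $[-Y,Y]$, keeping $E$ gives

$$\begin{aligned}\sum_t(y_t-\hat y_t)^2\le{}&\inf_w\Big(a\|w\|^2+\sum_t\big[(y_t-w\cdot x_t)^2-(|w\cdot x_t|-Y)_+^2\big]\Big)\\&+Y^2\ln\Big|I+\frac1a\sum_tx_tx_t^\top\Big|\ ,\end{aligned}$$

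where $r_+=\max(r,0)$. This is the bound of [4, Theorem 3] against stronger competitors, whose losses grow only linearly outside $[-Y,Y]$.

## 3 The Minimax Relative Loss

In this section we show that Theorem 1 is optimal. The inequality of arithmetic and geometric means, applied to the eigenvalues, gives

$$V_T\le c(\varepsilon)\Big(\varepsilon T+\frac n2\ln\Big(1+\frac{TX^2}{4an\,c(\varepsilon)}\Big)\Big)\tag{7}$$

whenever $c(\varepsilon)<\infty$. The first lower bound uses beta priors, as Vovk did for square loss in [15].

**Theorem 2.** *For every transfer function and all $n\ge1$, $a>0$, $X>0$,*

$$\lim_{T\to\infty}\frac{V_T}{\ln T}=\frac{n\,c_\varphi}2\in(0,\infty]\ .$$

*Proof.* Let $\gamma:=\liminf_T2V_T/(n\ln T)$. By (7) it suffices to prove $c_\varphi\le\gamma$, and we may assume $\gamma<\infty$.

Fix integers $0\le k\le m$. Let $\pi(s)=\pi_{k,m}(s):=(m+1)\binom mks^k(1-s)^{m-k}$ on $[0,1]$, and $\pi:=0$ elsewhere. Nature draws $P_1,\ldots,P_n$ independently with density $\pi$ and cycles through the instances $Xe_1,\ldots,Xe_n$. On $Xe_i$ the outcome is a fresh Bernoulli variable with mean $P_i$.

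The expert with coordinates $\psi(P_i)/X$ has bounded norm. On $Xe_i$, Learner's expected loss exceeds this expert's by $\mathbb EL_\varphi(P_i,\hat y_t)$. Given the past, this is minimized by the posterior mean of $P_i$. After $j$ occurrences of $Xe_i$ with $S_j$ ones, that mean is $\hat P_j=(S_j+k+1)/(j+m+2)$. Therefore

$$V_T\ge n\sum_{j<\lfloor T/n\rfloor}\rho_j-O(1)\ ,\qquad\rho_j:=\mathbb EL_\varphi(P,\hat P_j)\ ,\tag{8}$$

where $P$ stands for any one of the $P_i$.

The loss $L_\varphi(P,\hat P_j)$ is the Stieltjes integral of $|P-s|\,d\psi(s)$ over the $s$ between $P$ and $\hat P_j$. Tonelli's theorem and the substitution $P=s+v/\sqrt j$ give

$$j\rho_j=\int_0^1\!\!\int_{\mathbb R}|v|\,\pi\Big(s+\frac v{\sqrt j}\Big)\Pr\Big(s\text{ is between }P\text{ and }\hat P_j\ \Big|\ P=s+\frac v{\sqrt j}\Big)\,dv\,d\psi(s)\ .$$

Fix $s\in(0,1)$ and $v\ne0$, and let $\xi$ be centred normal with variance $s(1-s)$. Under the conditioning, $\sqrt j(\hat P_j-s)$ converges in distribution to $v+\xi$ by Lindeberg's theorem. So the probability tends to $\Pr(\xi>|v|)$. Moreover,

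$$\int_{\mathbb R}|v|\Pr(\xi>|v|)\,dv=\frac{s(1-s)}2\ .$$

Put $d\nu(s):=s(1-s)\,d\psi(s)$. Fatou's lemma gives $\liminf_jj\rho_j\ge\frac12\int\pi\,d\nu$. With (8) we obtain $\int\pi_{k,m}\,d\nu\le\gamma$ for all $k$ and $m$.

For continuous $f\ge0$ on $[0,1]$, the Bernstein polynomials $\frac1{m+1}\sum_kf(k/m)\pi_{k,m}$ converge uniformly to $f$. Hence $\int f\,d\nu\le\gamma\int_0^1f(s)\,ds$, so $\nu$ is at most $\gamma$ times Lebesgue measure. For $0<p<q<1$ it follows that

$$\psi(q)-\psi(p)\le\gamma\int_p^q\frac{ds}{s(1-s)}=\gamma\,(\lambda(q)-\lambda(p))\ .\qquad\square$$

The constant inside the determinant of Theorem 1 cannot be lowered in general either. Let $\varphi(0)=\frac12$, and consider one trial with a fair binary outcome. The expert $(y_1-\frac12)x_1/a$ shows that $\mathbb ER_1\ge(1-o(1))\|x_1\|^2/(8a)$ as $x_1\to0$, for every strategy. Theorem 1 with $\varepsilon=0$ gives $R_1\le\|x_1\|^2/(8a)$.

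If $c_\varphi=\infty$, Theorem 2 only says that $V_T$ grows faster than $\ln T$. To find its order we use blocks of random outcomes along a binary search, an idea from agnostic on-line classification [2]. Here the search must also keep the expert's norm small and its predictions in a short interval.

**Theorem 3.** *Let $n\ge2$. Suppose that for some $C$ and all $q\in[0,1]$,*

$$\psi(q)-\psi(0)\le Cq\ ,\qquad\psi(1)-\psi(q)\le C(1-q)\ .\tag{9}$$

*Then for all sufficiently large $T$, with $\varepsilon:=(n\ln T)/T$,*

$$2^{-16}\,c(\varepsilon)\,n\ln T\le V_T\le2\,c(\varepsilon)\,n\ln T\ .$$

Condition (9) holds if $\varphi$ has a positive derivative at the two points $\psi(0)$ and $\psi(1)$. How large $T$ must be depends on $\varphi,n,a,X$.

*Proof.* For large $T$ we have $c(\varepsilon)\ge c(1)>0$, so the upper bound follows from (7).

For the lower bound we first find a pair $p<q$ whose numbers (4) satisfy

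$$\kappa\ge c(\varepsilon)/2\ ,\qquad d\le1/64\ ,\qquad\varepsilon/6\le J\le\varepsilon\ .\tag{10}$$

Start with a pair with $\kappa\ge c(\varepsilon)/2$ and $J\ge\varepsilon$. While $d>1/64$ or $J>\varepsilon$, bisect the interval in the scale $\lambda$ and keep a half with the larger $\kappa$. This never decreases $\kappa$, and it stops because $J\le d^2/4$.

It remains to check $J\ge\varepsilon/6$ when at least one step was made. If the last step started from $d>1/64$, the final pair has $d>1/128$ and $\psi(q)-\psi(p)\ge c(1)/256$. By uniform continuity of $\psi$, its $J$ is then bounded below independently of $T$. This contradicts $J\le\varepsilon$ for large $T$. So the last step started from $d\le1/64$ and $J>\varepsilon$. On such an interval $1/\lambda'(s)=s(1-s)$ varies by a factor of at most $e^d\le2$. Each half therefore has at least a third of its length, and (10) follows.

Put $\sigma^2:=p(1-p)$ and $\Delta:=\psi(q)-\psi(p)=\kappa d$. The same observation gives $\sigma^2d/2\le q-p\le2\sigma^2d$, and in particular $q\le2p$. By (9), $\Delta\le C\min(q,1-p)\le4C\sigma^2$. Since $(q-p)^2\le J/4$,

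$$\Delta^2=\kappa\Delta d\le8C\kappa(q-p)\le4C\kappa\sqrt\varepsilon\ .\tag{11}$$

Let $m:=\lfloor1/(2^{10}\sigma^2d^2)\rfloor$ and $v:=m\sigma^2$. From (10) and $J\le2\sigma^2d^2$ we get

$$1\le\frac1{64d}\le\sqrt v\le\frac1{32d}\ ,\qquad m(q-p)\le2vd\le\frac{\sqrt v}{16}\ ,\qquad m\le\frac1\varepsilon\ .\tag{12}$$

Now we describe Nature's strategy. Let

$$K:=\lfloor(\ln T)/8\rfloor\ ,\qquad Z:=\max(|\psi(0)|,|\psi(1)|)\ ,\qquad\rho:=(Z+4^K\Delta)/X\ .$$

Nature plays blocks $(i,k)$, for $1\le i<n$ and $1\le k\le K$, in lexicographic order. Each block has $m$ trials, so by (12) they fit into $T$ trials. All outcomes in the blocks are independent Bernoulli variables with mean $p$. Let $U_{i,k}$ be the sum of $y_t-p$ over block $(i,k)$, let $\beta_{i,k}$ be the indicator of $U_{i,k}>0$, and put

$$b_{i,k}:=3\sum_{j=1}^{k-1}\beta_{i,j}4^{-j}\in[0,1]\ .$$

Throughout block $(i,k)$ the instance is

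$$x=\frac1\rho\Big(4^{k-1}\Delta\,e_i+\big(\psi(p)-4^{k-1}\Delta\,b_{i,k}\big)e_n\Big)\ .$$

It depends only on earlier blocks and has norm at most $X$. The trials after the last block have instance $\psi(p)e_n/\rho$ and outcome $p$.

Every outcome has conditional mean $p$, so in expectation Learner does no better than the constant prediction $p$. We compare that prediction with the expert

$$w:=\rho\,(b_{1,K+1},\ldots,b_{n-1,K+1},1)^\top\ .$$

After the last block this expert predicts $p$. In block $(i,k)$ we have $w\cdot x=\psi(p)+\alpha\Delta$, where

$$\alpha=3\sum_{j=k}^K\beta_{i,j}4^{k-1-j}\in[0,1]\ ,\qquad|\alpha-\beta_{i,k}|\le\frac14\ .$$

With $U=U_{i,k}$, the advantage of $w$ in this block is

$$\int_{\psi(p)}^{\psi(p)+\alpha\Delta}\big(U+mp-m\varphi(\tau)\big)\,d\tau\ \ge\ \Delta\Big(U_+-\frac{|U|}4-m(q-p)\Big)\ .$$

We have $\mathbb EU^2=v$ and $\mathbb EU^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|U|\ge\sqrt v/2$. Since $\mathbb EU_+=\mathbb E|U|/2$, it follows from (12) that the expected advantage is at least $\Delta\sqrt v/16\ge2^{-10}\kappa$.

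Finally, $16^K\le T^{0.35}$, and so (11) gives

$$\frac a2\|w\|^2\le\frac{an}{X^2}\big(Z^2+16^K\Delta^2\big)=O(1)+o(1)\,\kappa\ .$$

Thus $V_T\ge\big(2^{-10}(n-1)K-o(1)\big)\kappa-O(1)$. The assertion follows from $n-1\ge n/2$ and $\kappa\ge c(\varepsilon)/2\ge c(1)/2$. □

As an example, let $\varphi(z)=\frac12+\mathrm{sign}(z)|z|^b$ with $b>1$. Every pair has $\kappa\le2d^{1/b-1}$. Together with the pair $(\frac12,\frac12+\sqrt\varepsilon)$, this shows that $c(\varepsilon)$ has order $\varepsilon^{-(b-1)/(2b)}$. For $n\ge2$ we get

$$V_T=\Theta\Big(T^{\frac{b-1}{2b}}(n\ln T)^{\frac{b+1}{2b}}\Big)\ .$$

## 4 The Last-Trial Rule

In this section $\varphi$ is continuously differentiable. Let

$$F_t(w):=\frac a2\|w\|^2+\sum_{s=1}^t\ell(y_s,w\cdot x_s)\ ,$$

and let $w_t$ be its minimizer. We write $F_t^y$ and $w_t(y)$ when $y_t$ is replaced by $y$. Prediction $\varphi(z)$ and outcome $y$ in trial $t$ change the relative loss by

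$$r_t(y,z):=\ell(y,z)+\min F_{t-1}-\min F_t^y\ .$$

By [4, Theorem 4], the maximum of this change over $y\in[0,1]$ is minimized by the prediction

$$\hat y_t=\bar\varphi\Big(\int_0^1w_t(y)\cdot x_t\,dy\Big)\ .\tag{13}$$

This is the last-trial rule. If the slope of $\varphi$ is bounded away from zero on the whole line, the arguments of [1, 4] extend to it.

**Theorem 4.** *If $\varphi'\ge m>0$ on $\mathbb R$, then the predictions (13) satisfy*

$$R_T\le\frac1{8m}\ln\Big|I+\frac ma\sum_{t=1}^Tx_tx_t^\top\Big|\ .$$

*Proof.* Let $A_t:=aI+m\sum_{s\le t}x_sx_s^\top$ and $v:=w_t(\frac12)$. The gradient of $F_t^y$ at $v$ is $(\frac12-y)x_t$, and its Hessian is everywhere at least $A_t$. Hence

$$\min F_t^y\ge F_t^y(v)-\tfrac18x_t^\top A_t^{-1}x_t\ge\min F_{t-1}+\ell(y,v\cdot x_t)-\tfrac18x_t^\top A_t^{-1}x_t\ .$$

So $r_t(y,v\cdot x_t)\le\frac18x_t^\top A_t^{-1}x_t$ for all $y\in[0,1]$. By its minimax property, (13) satisfies the same bound. Now sum over $t$, using

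$$m\,x_t^\top A_t^{-1}x_t=1-\frac{|A_{t-1}|}{|A_t|}\le\ln\frac{|A_t|}{|A_{t-1}|}\ .\qquad\square$$

If $\varphi$ becomes flat, Nature can use many very short instances to move $w_t$ to a place where earlier trials contribute little curvature. Learner gains almost nothing from these instances. To measure the curvature that remains, let

$$B(k):=1+\sum_{j=0}^k\ \max_{[j,j+1]}\varphi'\ .$$

**Lemma 4.** *Let $n\ge2$ and $0<\varphi(0)<1$. There are $\gamma,\Gamma>0$, depending only on $\varphi,a,X$, with the following property. For all integers $K\ge1$ and $T\ge\Gamma K^2B(K)^2$, there is a sequence of $T$ trials with $\|x_t\|\le X$ on which the predictions (13) give*

$$R_T\ge\gamma\sum_{k=1}^K\frac1{B(k)}-\Gamma\ .$$

*Proof.* Multiplying all instances by $b>0$ and $a$ by $b^2$ changes neither the predictions nor $R_T$. So let $X=2$. We use only two coordinates.

Put $p:=\varphi(0)$ and $\beta:=\min(p,1-p)/2$. Choose $r>0$ with $\varphi([-r,r])\subseteq[\beta,1-\beta]$, and let

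$$L:=\max_{[-r,r]}\varphi'\ ,\qquad C:=2a+L+2\ .$$

Choose $\theta\in(0,1]$ with $\theta^2+2C\theta/\beta\le1$ and $\theta(2+C/a)\le r$. Put $M:=KB(K)$ and $h:=\theta/M$. Let $W$ be the ball of radius $(2+C/a)M$ around $0$. Then

$$|w\cdot x|\le r\qquad\text{for }w\in W,\ \|x\|=h\ .\tag{14}$$

For $1\le k\le K$ let $v_k:=(k,K)^\top$ and $\xi_k:=(1,-k/K)^\top$. We have $\|\xi_k\|\le2$ and $v_k\cdot\xi_j=k-j$. The ball $W$ contains $v_k+\tau e_1$ for $0\le\tau\le1$.

Nature plays $K$ phases. Let $g_k$ be the gradient at $v_k$ of the objective $F_t$ at the start of phase $k$. The phase begins with $m_k:=\lceil\|g_k\|/(\beta h)\rceil$ identical *steering trials*, with

$$x=h\,\frac{g_k}{\|g_k\|}\ ,\qquad y=\varphi(v_k\cdot x)+\frac{\|g_k\|}{m_kh}\ .$$

There are none if $g_k=0$. By (14), $y\in[0,1]$. Each steering trial adds $-g_k/m_k$ to the gradient at $v_k$, so afterwards the minimizer is exactly $v_k$. The phase ends with one *test trial*. Its instance is $\xi_k$, and its outcome is an element of $\{0,1\}$ that maximizes the increase of the relative loss.

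*The number of trials.* We show by induction over the phases that there are at most $h^{-2}$ steering trials. As long as this holds, (14) shows that they contribute at most $L$ to the norm of the Hessian on $W$.

We have $\|g_1\|=a\|v_1\|\le CM$. For $k\ge2$, the gradient at $v_{k-1}$ was zero just before test $k-1$. Passing from $v_{k-1}$ to $v_k$ and adding that test gives

$$\begin{aligned}\|g_k\|&\le a+L+2\sum_{j=1}^{k-2}\big(\varphi(k-j)-\varphi(k-1-j)\big)+2\big(1+\varphi(1)-\varphi(0)\big)\\&=a+L+2\big(1+\varphi(k-1)-\varphi(0)\big)\le CB(K)\ .\end{aligned}$$

So the number of steering trials up to the end of phase $k$ is at most

$$K+\frac{2CM}{\beta h}\le\frac{\theta^2+2C\theta/\beta}{h^2}\le h^{-2}\ .$$

This completes the induction. In total there are at most $2\theta^{-2}M^2$ trials.

*Steering trials.* Let $t$ be a steering trial in phase $k$. Strong convexity gives $\|w_{t-1}-v_k\|\le\|g_k\|/a\le CM/a$, so $w_{t-1}\in W$. By (14), $u:=w_{t-1}\cdot x_t$ lies in $[\psi(0),\psi(1)]$.

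For every $y\in[0,1]$ the gradient of $F_t^y$ at $w_{t-1}$ is $(\varphi(u)-y)x_t$, which has norm at most $h$. Thus $|w_t(y)\cdot x_t-u|\le h^2/a$. Averaging and clipping preserve this, so $z:=\psi(\hat y_t)$ satisfies $|z-u|\le h^2/a$. From $\min F_t\le F_t(w_{t-1})$ and convexity we get

$$r_t(y_t,z)\ge\ell(y_t,z)-\ell(y_t,u)\ge(\varphi(u)-y_t)(z-u)\ge-h^2/a\ .$$

All steering trials together therefore contribute at least $-1/a$.

*Test trials.* Let $t$ be test $k$, and put $f(\tau):=F_t^1(v_k+\tau e_1)$. Then $f'(0)=p-1$, and on $[0,1]$

$$f''(\tau)\le a+L+\sum_{j=1}^k\varphi'(k-j+\tau)\le CB(k)\ .$$

Let $G_y:=F_t^y(v_k)-\min F_t^y\ge0$. The choice $\tau=(1-p)/(CB(k))$ shows that $G_1\ge(1-p)^2/(2CB(k))$.

Since $w_{t-1}=v_k$ and $v_k\cdot\xi_k=0$, we have $r_t(y,z)=\ell(y,z)-\ell(y,0)+G_y$. For every $z$, averaging with weights $1-p$ and $p$ gives

$$\max_{y\in\{0,1\}}r_t(y,z)\ge\ell(p,z)-\ell(p,0)+pG_1\ge\frac{p(1-p)^2}{2CB(k)}\ .$$

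Nature fills up the sequence with trials $x_t=0$, $y_t=p$. In these all experts have loss zero, so the relative loss does not decrease. The lemma holds with $\gamma=p(1-p)^2/(2C)$ and $\Gamma=\max(2\theta^{-2},1/a)$. □

**Theorem 5.** *Let $n\ge2$ and $0<\varphi(0)<1$. Let $W_T$ be the supremum of $R_T$ for the predictions (13) over all sequences with $\|x_t\|\le X$.*

*(a) If $\varphi$ is bounded above and concave on some $[z_0,\infty)$, or bounded below and convex on some $(-\infty,z_0]$, then $W_T=\Omega(\sqrt T)$.*

*(b) If $\varphi'>0$ everywhere and $\varphi'$ has limits in $[0,\infty]$ at $+\infty$ and $-\infty$, then $W_T=O(\ln T)$ if and only if $\inf\varphi'>0$.*

*Proof.* Replacing $\varphi(z)$ by $1-\varphi(-z)$ and $y$ by $1-y$ exchanges the two ends of the line. So it suffices to consider $+\infty$.

In (a), $\varphi'$ is eventually nonincreasing and is integrable on $[0,\infty)$. Hence $B$ is bounded, and Lemma 4 applies with $K$ of order $\sqrt T$.

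In (b), one direction is Theorem 4. If $\inf\varphi'=0$, one of the two limits is zero, say the one at $+\infty$. Then $B(k)=o(k)$. For large $T$, Lemma 4 applies with $K=\lfloor T^{1/4}\rfloor$ and gives $W_T/\ln T\to\infty$. □

Part (a) covers the logistic function, $\tanh$, $\arctan$ and $\exp$, for every outcome interval in their range that has $\varphi(0)$ in its interior. In all these cases $c_\varphi<\infty$, so the balancing rule has relative loss $O(\ln T)$.

Hazan, Koren and Levy [8] proved polynomial lower bounds in logistic regression for learners that choose an expert before seeing the instance. Their bounds do not cover (13), which is not of that form.

## 5 Conclusion

The bound of Vovk and Forster extends to generalized linear regression in the form (2). Logarithmic relative loss is possible exactly when $c_\varphi<\infty$, and then the balancing rule has the optimal leading constant. Under the assumptions of Theorem 3, the same rule, with $\varepsilon$ chosen from $T$, has the optimal order also when $c_\varphi=\infty$. The last-trial rule does not share these properties, even for the standard sigmoid functions.

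Three questions remain open. The balancing rule needs integrals against log-concave measures, and we do not know whether (2) can be achieved in time $O(n^2)$ per trial, as (1) can. For $c_\varphi=\infty$, we have not determined the order of $V_T$ when $n=1$ or when (9) fails. We also do not know the exact growth of $W_T$ in Theorem 5(a).
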